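# How Much Biased Data Is Needed to Correct Underrepresentation and Intersectional Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Diana and Tolbert study classification when positive examples from $k$ overlapping groups are dropped from the training data and a small unbiased sample is available. Their bound on the number of biased examples is exponential in $k$ and assumes mutually independent groups. We determine how far both features can be improved.

Let $\beta$ be the smallest group retention rate, and let $R$ be the worst-case number of biased examples needed to replace one unbiased example. We show that $R$ is bounded independently of $k$ but is not polynomial in $1/\beta$. At any fixed accuracy, $\ln R=(\frac14+o(1))\ln^2(1/\beta)$. The best bound valid at all accuracies is $\Theta(e^{1/(e\beta)})$.

We then keep the multiplicative drop-out model and weaken independence. The bound remains free of $k$, but becomes much larger. At accuracy $\epsilon$, $\ln R$ has order $\beta^{-1/2}+\beta^{-1/4}\epsilon^{-1/2}$ for pairwise independent groups and $1/(\beta\epsilon)$ for arbitrary groups. Both are cases of one tight formula for $t$-wise independence. All lower bounds hold even when the learner is told the drop-out rates.

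## 1 Introduction

Intersectionality, in the sense of Crenshaw (1989), warns that the situation of people in several marginalized groups cannot be read off from each group separately. In data collection the warning takes a concrete form. Every group may be reasonably well represented among the recorded successes, while people who belong to many groups at once are almost absent.

Diana and Tolbert (2023) give a model of this situation. Positive examples survive in the data with a probability that compounds across their $k$ group memberships, and negative examples always survive. A small unbiased sample is used to estimate the bias, and a classifier is trained on a large, reweighted biased sample. Let $\beta_0$ be the overall retention rate and $\beta$ the smallest group retention rate. Their requirement on the biased sample carries the factor

$$(W-1)^4,\qquad W=\beta_0^{k-2}\beta^{1-k}. \tag{1}$$

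This factor is exponential in $k$ whenever $\beta<\beta_0$. They assume mutually independent groups, ask whether that assumption can be weakened, and test pairwise independence in its place in their experiments.

We ask what the group retention rates really guarantee. If each group keeps a $\beta$ fraction of its positive examples, how much biased data can be needed? How much does the answer change if the groups are only pairwise independent?

### 1.1 Related Work

Blum and Stangl (2020) model underrepresentation bias for two disjoint groups. The extension to overlapping groups by Diana and Tolbert (2023) is the closest work to ours. Mehrotra, Pradelski and Vishnoi (2022) study multiplicative intersectional bias in selection problems, and Maity et al. (2023) study log-linear reweighting for distribution shift.

Several general theories give the cost of a change of distribution in terms of a discrepancy between the two joint laws. Cortes, Mansour and Mohri (2010) use the second moment of the importance weight. Chatterjee and Diaconis (2018) use the Kullback–Leibler divergence for importance sampling, Block and Polyanskiy (2023) use $f$-divergences for rejection sampling, and Hanneke and Kpotufe (2019) use transfer exponents. These results take the discrepancy as given. We determine how large it can be when only the group retention rates are constrained. D'Amour et al. (2021) study the reverse implication, from joint overlap to balance of individual covariates.

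Moment bounds under limited independence go back to Bellare and Rompel (1994) and Schmidt, Siegel and Srinivasan (1995). Benjamini, Gurel-Gurevich and Peled (2012) treat extremal $t$-wise independent laws as a moment problem. Peled, Yadin and Yehudayoff (2011) estimate the largest possible probability of the all-ones vector. Our Lemma A.6 is a variant of their lower bound that also places mass on vectors of weight one. We prove it directly.

### 1.2 Contributions and Novelty

We measure the cost of the bias by an *exchange rate* $R$. For a class of VC dimension $d$, it takes $Rd/\epsilon^2$ biased examples to make a small unbiased sample sufficient. The table gives the worst case over all numbers of groups, for small $\beta$.

| Groups | $\ln R$ |
|---|---|
| arbitrary | $\Theta\big(1/(\beta\epsilon)\big)$ |
| pairwise independent | $\Theta\big(\beta^{-1/2}+\beta^{-1/4}\epsilon^{-1/2}\big)$ |
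| $3$-wise independent | $\Theta\big(\beta^{-1/2}+(\beta\epsilon)^{-1/3}\big)$ |
| mutually independent, $\epsilon$ fixed | $(\frac14+o(1))\ln^2(1/\beta)$ |
| mutually independent, supremum over $\epsilon$ | $1/(e\beta)+O(1)$ |

Thus the dependence on $k$ in (1) can be removed entirely, even without independence. However, no bound polynomial in $k$ and $1/\beta$ exists, even under all of Diana and Tolbert's assumptions. Pairwise independence is much weaker than mutual independence here. Independence of order $\Theta(\ln(1/\beta))$ is necessary and sufficient to recover $\ln R=O(\ln^2(1/\beta))$ at fixed accuracy.

Our learner and our testing argument use standard tools. The new results are the extremal bounds that lead from group retention rates to the retention of individuals, and the constructions that match them.

## 2 Preliminaries and Model Overview

Let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$, and let $g(\mathbf x)\in\{0,1\}^k$ list the group memberships of $\mathbf x$. Write $P$ for the law of $g(\mathbf x)$ given $y=1$, and assume $q_i=P(g_i=1)\in(0,1)$.

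A negative example is always retained. A positive example is retained with probability $r(g(\mathbf x))$. The law of a retained example is $\mathcal D_\beta$, and the retention rates are

$$\beta_0=\mathbb E_P[r],\qquad \beta_i=\mathbb E_P[r\mid g_i=1].$$

Throughout, $\beta\in(0,1)$ and $\ell=\ln(1/\beta)$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. We make the usual measurability assumptions on hypothesis classes.

### 2.1 Compounding Bias and Independence Assumptions

**Assumption 2.1 (Compounding Bias).** There are $\theta_0,\dots,\theta_k\ge0$ such that

$$r=e^{-B},\qquad B=\theta_0+\sum_{i=1}^k\theta_ig_i.$$

We call $B$ the *burden* of an individual and $(P,\theta)$ the *profile* of the instance.

**Justification of the Assumption.** Diana and Tolbert assume that the groups are mutually independent in the population, among positives, and among retained positives. The last two conditions force the product form.

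**Lemma 2.1.** *If the groups are mutually independent among positives and among retained positives, and $0<\beta_i\le\beta_0$ for every $i$, then Assumption 2.1 holds.*

All proofs are in the Appendix. The condition $\beta_i\le\beta_0$ says that each group is the disadvantaged side of its attribute. If it fails, we replace the group by its complement. Some such convention is needed, since a complement could lose all its positives while $\beta_0$ and $\beta_i$ stay large.

We study three families of profiles. Each requires $\beta_0,\dots,\beta_k\ge\beta$.

- $\mathcal I_k(\beta)$ has $k$ groups that are mutually independent under $P$.
- $\mathcal I_k(\beta_0,\beta)$ is its subfamily with overall rate exactly $\beta_0$.
- $\mathcal T_t(\beta)$ has any number of groups, and every set of at most $t$ of them is independent under $P$.

The family $\mathcal T_1(\beta)$ imposes no independence.

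**Remark 2.1.** The product form cannot be dropped when independence is weakened. Let $P$ be uniform, let $k\ge2$, and retain exactly the positives who belong to an even number of groups. All rates equal $1/2$, and the retained memberships are $(k-1)$-wise independent. Yet half of the positives are never seen.

**Remark 2.2.** Diana and Tolbert build their weights from $\beta_0^{1-|I|}\prod_{i\in I}\beta_i$. This is the average of $r$ over positives who belong to *at least* the groups in $I$. It generally differs from the value of $r$ for those who belong to *exactly* those groups. We work with $r$ itself and use none of their theorems.

### 2.2 Learning from Biased Data

Let $L_{\mathcal D}(h)=\Pr_{\mathcal D}[h(\mathbf x)\ne y]$. A learner receives $m$ independent examples from $\mathcal D$ and $n$ from $\mathcal D_\beta$. It is *$\epsilon$-accurate* for a class $\mathcal H$ if its output satisfies

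$$\mathbb E\,L_{\mathcal D}(\hat h)\le\inf_{h\in\mathcal H}L_{\mathcal D}(h)+\epsilon.$$

Learners may be randomized and improper. Without biased data, a class of VC dimension $d$ needs $m\asymp d/\epsilon^2$.

**Definition 2.1 (Exchange Rate).** Let $\mathcal F$ be a family of profiles on $k$ groups. The exchange rate $R(\mathcal F,\epsilon)$ is the infimum of the numbers $R\ge1$ for which some function $m(d)=o(d)$ has the following property. For all large $d$, every class of VC dimension $d$, on any feature space with $k$ groups, has a learner that

- uses $m(d)$ unbiased and $\lceil Rd/\epsilon^2\rceil$ biased examples, and
- is $\epsilon$-accurate on every instance with profile in $\mathcal F$.

If $\mathcal F$ allows several values of $k$, we take the supremum over them.

## 3 Algorithm Overview

The algorithm fits weights by the minimum-distance method of Yatracos (1985) and then minimizes the reweighted error. It does not need to know $\beta$ or the order of independence.

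Let $\psi(\mathbf x,y)=(1,y,yg_1(\mathbf x),\dots,yg_k(\mathbf x))$. For $\phi\in\mathbb R^{k+2}$, let $\mathcal W$ consist of the functions $e^{\langle\phi,\psi\rangle}$ and $\mathcal A$ of the sets $\{\langle\phi,\psi\rangle>0\}$. We write $Q(f)$ for the integral of $f$ under $Q$.

> **Algorithm 1 (Minimum-Distance Reweighting).**
> **Input:** the empirical distributions $\hat{\mathcal D}$ and $\hat{\mathcal D}_\beta$ of the two samples.
> 1. For $w'\in\mathcal W$, let $\Delta(w')=\sup_{A\in\mathcal A}|\hat{\mathcal D}_\beta(w'\mathbb 1_A)-\hat{\mathcal D}(A)|$.
> 2. Choose $\hat w\in\mathcal W$ with $\Delta(\hat w)\le\inf_{\mathcal W}\Delta+1/m$.
> 3. Return $\hat h\in\mathcal H$ minimizing $\hat{\mathcal D}_\beta(\hat w\,\mathbb 1[h(\mathbf x)\ne y])$.

The next lemma reduces the exchange rate to the distribution of the burden.

**Lemma 3.1.** *Let $\mathcal F$ be a family of profiles and $\epsilon\in(0,1)$.*

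*(a) Let $T\in[0,\infty]$. If $P(B>T)\le\epsilon/40$ throughout $\mathcal F$, then $R(\mathcal F,\epsilon)\le C\sup_{\mathcal F}\mathbb E_Pe^{\min(B,T)}$.*

*(b) If some profile in $\mathcal F$ has $P(B\ge T)=\rho\ge8\epsilon$, then $R(\mathcal F,\epsilon)\ge\rho e^T/512$.*

*(c) For each profile in $\mathcal F$ and all sufficiently small $\epsilon$, $R(\mathcal F,\epsilon)\ge\mathbb E_Pe^B/512$.*

### 3.1 Theorem Overview

We begin with mutually independent groups. Define

$$\Psi_k=\max_{0\le v\le\ell}\ k(1-e^{-v/k})(\ell-v).$$

This quantity has order $\ell\min(k,\ell)$ and increases to $\ell^2/4$ as $k\to\infty$.

**Theorem 3.1 (Mutual Independence, Fixed Accuracy).** *Let $\ell\ge2$, $\epsilon\le1/32$ and $x=\ln(40/\epsilon)$. For every $k$,*

$$\Psi_k-8\ \le\ \ln R(\mathcal I_k(\beta),\epsilon)\ \le\ C+\min\big\{k\ell,\ \Psi_k+C\sqrt{\Psi_k\ell x}+C\ell x\big\}.$$

*For fixed $\epsilon$ and $\beta\to0$, it follows that $\ln R=(1+o(1))\Psi_k$ uniformly in $k$. In particular,*

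$$\sup_kR(\mathcal I_k(\beta),\epsilon)=\exp\Big(\big(\tfrac14+o(1)\big)\ln^2\tfrac1\beta\Big).$$

The factor (1) does not depend on $\epsilon$. The next theorem identifies the best possible factor of that kind.

**Theorem 3.2 (Mutual Independence, All Accuracies).** *For $\beta<\beta_0<1$,*

$$\sup_\epsilon R(\mathcal I_k(\beta_0,\beta),\epsilon)\ \asymp\ K:=\Big(1+\frac{\beta_0}{\beta}\big(\beta_0^{-1/k}-1\big)\Big)^k.$$

*As $k\to\infty$, $K$ increases to $\beta_0^{-\beta_0/\beta}$. For $\beta<1/e$, we have $\sup_{k,\epsilon}R(\mathcal I_k(\beta),\epsilon)\asymp e^{1/(e\beta)}$.*

For example, when $\beta_0=1/2$ and $\beta=1/4$, the factor (1) is $(2^k-1)^4$, whereas $K\le4$ for every $k$.

Our main theorem covers limited independence. Its constants do not depend on $t$, $\beta$ or $\epsilon$.

**Theorem 3.3 (Limited Independence).** *Let $t\ge1$ and $\epsilon\le1/32$, and put*

$$\gamma=\beta^{-1/(\lfloor t/2\rfloor+1)},\qquad \Phi=t^2\left(\gamma+\Big(\frac{\gamma^{\lceil t/2\rceil}}{\epsilon}\Big)^{1/t}\right).$$

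*Then $\ln R(\mathcal T_t(\beta),\epsilon)\le C\Phi$. There is an absolute constant $\gamma_0$ such that $\ln R(\mathcal T_t(\beta),\epsilon)\ge c\Phi$ whenever $\gamma\ge\gamma_0$. The lower bound uses $O(\Phi)$ groups.*

**Corollary 3.1.** *Fix $\epsilon\le1/32$. For all $\ell\ge2$ and $t\ge1$, with $u_*=\min\{\lfloor t/2\rfloor+1,\ell\}$,*

$$\ln R(\mathcal T_t(\beta),\epsilon)=\Theta_\epsilon\big(u_*^2\,\beta^{-1/u_*}\big).$$

*This is $O(\ell^2)$ if and only if $t=\Omega(\ell)$.*

### 3.2 Implications for Agnostic PAC Learning

The proofs give finite-sample statements. If $\bar R$ is any of our upper bounds on $R$, then Algorithm 1 is $\epsilon$-accurate with

$$m=O(k/\epsilon^2),\qquad n=O\big(\bar R(d+k)/\epsilon^2\big).$$

When $d<k$, the unbiased sample alone suffices. Hence $O(\bar Rd/\epsilon^2)$ biased examples are always enough.

To obtain confidence $1-\delta$, run the learner at accuracy $\epsilon/4$ on $\lceil\log_2(2/\delta)\rceil$ independent batches. Then select among the outputs using $O(\epsilon^{-2}\ln(2/\delta))$ fresh unbiased examples.

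The lower bounds hold for every $d$, with a class of $2^d$ hypotheses and a profile known to the learner. In Theorem 3.1, for instance, every $\epsilon$-accurate learner satisfies

$$m+2ne^{-\Psi_k}\ \ge\ \frac{d}{1024\,\epsilon^2}.$$

With too few biased examples, a learner therefore needs as many unbiased examples, up to a constant, as if it had no biased data.

In all our hard instances, group membership is independent of the label under $\mathcal D$. Independence under $P$ thus also holds in the whole population. The instances for Theorems 3.1 and 3.2 satisfy all three of Diana and Tolbert's independence assumptions, because a product filter preserves a product law.

## 4 Examples

Three examples show where the regimes come from. In each, a few lightly burdened people keep up the retention rate of every group. Lemma 3.1(b) turns each example into a lower bound.

**Mutually independent groups.** Let $P$ be uniform, and let each membership multiply retention by $2^{-k}$. A member of group $i$ belongs to no other group with probability $2^{1-k}$, so all rates are at least $4^{-k}$. At least half of the positives have $r\le2^{-k^2/2}$.

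**Pairwise independent groups.** Index $k=2^a-1\ge3$ groups by the nonzero vectors of $\mathbb F_2^a$. Draw $\xi\in\mathbb F_2^a$ and a group $J$ uniformly and independently, and set

$$g_i=\langle\xi,i\rangle+\mathbb 1[i=J]\pmod 2.$$

These are pairwise independent fair bits. Let each membership halve retention. The event $\xi=0$ alone makes all rates at least $1/(k(k+1))$. Everyone else has $r\le2^{-(k-1)/2}$.

**Arbitrary groups.** Let half of the positives belong to all $k$ groups, and let each remaining positive belong to one uniformly random group. Let each membership halve retention. All rates are at least $1/(2k+2)$, and half of the positives have $r=2^{-k}$.

## 5 Conclusion

Under compounding bias, the group retention rates bound the amount of biased data needed, however many groups there are. The size of the bound depends strongly on the order of independence. At fixed accuracy it is quasi-polynomial in $1/\beta$ under mutual independence, and exponential in a power of $1/\beta$ under independence of any fixed order. Pairwise tests therefore cannot certify the better guarantee.

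The results have several limitations. They are worst-case statements about sample size, and we do not claim that Algorithm 1 runs in time polynomial in $k$. Theorem 3.3 determines $\ln R$ only up to constants, and its family imposes no independence among retained positives. For mutual independence, we have not determined the full transition between Theorems 3.1 and 3.2 as $\epsilon$ decreases.

## References

- M. Bellare and J. Rompel. Randomness-efficient oblivious sampling. *FOCS*, 1994.
- I. Benjamini, O. Gurel-Gurevich and R. Peled. On $k$-wise independent distributions and Boolean functions. arXiv preprint, 2012.
- A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*, 2023.
- A. Blum and K. Stangl. Recovering from biased data: Can fairness constraints improve accuracy? *FORC*, 2020.
- S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 2018.
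- C. Cortes, Y. Mansour and M. Mohri. Learning bounds for importance weighting. *NIPS*, 2010.
- K. Crenshaw. Demarginalizing the intersection of race and sex. *University of Chicago Legal Forum*, 1989.
- A. D'Amour, P. Ding, A. Feller, L. Lei and J. Sekhon. Overlap in observational studies with high-dimensional covariates. *Journal of Econometrics*, 2021.
- E. Diana and A. W. Tolbert. Correcting underrepresentation and intersectional bias for classification. arXiv:2306.11112, 2023.
- S. Greenberg and M. Mohri. Tight lower bound on the probability of a binomial exceeding its expectation. *Statistics & Probability Letters*, 2014.
- S. Hanneke and S. Kpotufe. On the value of target data in transfer learning. *NeurIPS*, 2019.
- F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.
- S. Maity, M. Yurochkin, M. Banerjee and Y. Sun. Understanding new tasks through the lens of training data via exponential tilting. *ICLR*, 2023.
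- A. Mehrotra, B. S. R. Pradelski and N. K. Vishnoi. Selection in the presence of implicit bias: The advantage of intersectional constraints. arXiv:2202.01661, 2022.
- R. Peled, A. Yadin and A. Yehudayoff. The maximal probability that $k$-wise independent bits are all 1. *Random Structures & Algorithms*, 2011.
- J. P. Schmidt, A. Siegel and A. Srinivasan. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM Journal on Discrete Mathematics*, 1995.
- A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

## A Appendix

### A.1 Proof of Lemma 2.1

The membership law of retained positives is $P'=rP/\beta_0$. Its marginals are $q_i'=q_i\beta_i/\beta_0\in(0,q_i]$. Both $P$ and $P'$ are product laws, so $r=\beta_0P'/P=e^{-B}$ with

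$$\theta_i=\ln\frac{q_i(1-q_i')}{q_i'(1-q_i)}\ge0,\qquad \theta_0=-\ln r(0,\dots,0)\ge0.\qquad\blacksquare$$

### A.2 Proof Sketch and Proofs of the Main Theorems

**Part A** proves Lemma 3.1. **Part B** optimizes the burden over product laws and proves Theorems 3.1 and 3.2.

**Part C** proves the upper bound in Theorem 3.3. Its starting point is easiest to see when $\theta_0=0$. Multiplying $\beta q_i\le\mathbb E_P[g_ie^{-B}]$ by $\theta_i$ and summing gives

$$\beta\,\mathbb E_PB\le\mathbb E_P[Be^{-B}]\le1/e,$$

with no dependence on $k$. We apply this argument to each layer of the burden and sharpen it using independence.

**Part D** proves the matching lower bound. It moves binomial mass to people in one group and to people in all groups, while preserving $t$ moments.

#### A.2.1 Part A

We use a standard maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Let $\mathcal C$ be a class of sets of VC dimension at most $d'$, where $d'\ge1$. Let $F\ge0$ be a fixed function, and let $\hat Q$ be the empirical law of $n$ draws from $Q$. Then

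$$\mathbb E\sup_{A\in\mathcal C}|(\hat Q-Q)(F\mathbb 1_A)|\le C\sqrt{d'\,Q(F^2)/n}. \tag{2}$$

**Lemma A.1.** *Let $\mathcal H$ have VC dimension $d\ge1$. For $T\in[0,\infty]$, put $V=\mathbb E_Pe^{\min(B,T)}$ and $\tau=P(B>T)$. The expected excess error of Algorithm 1 is at most*

$$C\sqrt{k/m}+C\sqrt{(d+k)V/n}+20\tau.$$

*Proof.* Let $\zeta\le1$ be the probability that a draw from $\mathcal D$ is retained. The true weight $w=d\mathcal D/d\mathcal D_\beta=\zeta e^{yB}$ belongs to $\mathcal W$. Put $F=w\mathbb 1[yB\le T]$. Then $\mathcal D_\beta(F^2)=\mathcal D(F)\le V$ and $\mathcal D_\beta(w-F)\le\tau$. By (2),

$$\mathbb E\sup_{A\in\mathcal C}|\hat{\mathcal D}_\beta(w\mathbb 1_A)-\mathcal D(A)|\le C\sqrt{d'V/n}+2\tau. \tag{3}$$

The class $\mathcal A$ has VC dimension at most $k+2$. Applying (3) to it, and (2) to the unbiased sample, gives

$$\mathbb E\Delta(w)\le C\sqrt{k/m}+C\sqrt{kV/n}+2\tau.$$

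The sets $\{\hat w>w\}$ and $\{w>\hat w\}$ both lie in $\mathcal A$. Therefore

$$\hat{\mathcal D}_\beta(|\hat w-w|)\le2\big(\Delta(\hat w)+\Delta(w)\big)\le4\Delta(w)+2/m.$$

Now apply (3) to the error sets of $\mathcal H$, which have VC dimension $d$. The triangle inequality yields

$$\mathbb E\sup_{h\in\mathcal H}\big|\hat{\mathcal D}_\beta(\hat w\mathbb 1[h\ne y])-L_{\mathcal D}(h)\big|\le C\sqrt{k/m}+C\sqrt{(d+k)V/n}+10\tau.$$

The excess error of $\hat h$ is at most twice the supremum. $\blacksquare$

The lower bound uses Assouad's method. Negative examples are never dropped, so we make their distribution uninformative.

**Lemma A.2.** *Fix a profile and a function $\eta:\{0,1\}^k\to[0,1]$ with $\mathbb E_P\eta=8\epsilon$. For every $d\ge1$ there are a class of VC dimension $d$ and a set of instances with this profile such that every learner that is $\epsilon$-accurate on all of them satisfies*

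$$m\,\mathbb E_P[\eta^2]+2n\,\mathbb E_P[r\eta^2]\ge d/4.$$

*Proof.* Let $\mathcal X=\{0,1\}^k\times[d]\times\{\pm1\}$, with points $(g,j,b)$. For $\sigma\in\{\pm1\}^d$, let $h_\sigma(g,j,b)=\mathbb 1[b=\sigma_j]$. These hypotheses form a class of VC dimension $d$.

Under $\mathcal D^\sigma$, draw a fair label $y$, a vector $g\sim P$ and a uniform index $j$ independently. If $y=0$, let $b$ be uniform. If $y=1$, give $b$ probability $(1+b\sigma_j\eta(g))/2$.

The Bayes classifier is $h_\sigma$. The excess error of any $h$ is $\sum_je_j(h,\sigma_j)$, where

$$e_j(h,\sigma_j)=\frac1{4d}\sum_{g,b}P(g)\eta(g)\,\mathbb 1\big[h(g,j,b)\ne h_\sigma(g,j,b)\big].$$

In particular, $e_j(h,1)+e_j(h,-1)=\mathbb E_P\eta/(2d)=4\epsilon/d$.

Let $\sigma,\sigma'$ differ in one coordinate, and write $H^2(Q,Q')=\sum(\sqrt Q-\sqrt{Q'})^2$. For one unbiased example,

$$H^2=\frac1{2d}\,\mathbb E_P\big[2\big(1-\sqrt{1-\eta^2}\big)\big]\le\frac{\mathbb E_P[\eta^2]}d.$$

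Filtering multiplies each positive mass by $r/\zeta$, where $\zeta=(1+\beta_0)/2\ge1/2$ does not depend on $\sigma$. For one biased example, therefore, $H^2\le2\mathbb E_P[r\eta^2]/d$.

The quantity $H^2$ is subadditive over independent draws and bounds the squared total variation distance. The two laws of the full data are thus within total variation distance

$$\omega=\sqrt{\big(m\,\mathbb E_P[\eta^2]+2n\,\mathbb E_P[r\eta^2]\big)/d}.$$

Average over uniform $\sigma$, pairing the vectors that differ in coordinate $j$. Each coordinate contributes at least $(2\epsilon/d)(1-\omega)$ to the expected excess error. Accuracy requires $2\epsilon(1-\omega)\le\epsilon$, so $\omega\ge1/2$. $\blacksquare$

*Proof of Lemma 3.1.* For (a), use Lemma A.1 with $m=\lceil Ck/\epsilon^2\rceil$ and $d\ge k$.

For (b), take $\eta=(8\epsilon/\rho)\mathbb 1[B\ge T]$ in Lemma A.2. This gives

$$m+2ne^{-T}\ge\frac{\rho d}{256\,\epsilon^2}.$$

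For (c), take $\eta=8\epsilon e^B/\mathbb E_Pe^B$, which is at most $1$ for small $\epsilon$. Then $\mathbb E_P[r\eta^2]=64\epsilon^2/\mathbb E_Pe^B$.

In both cases, substitute $m=o(d)$ and $n=\lceil Rd/\epsilon^2\rceil$, divide by $d$, and let $d\to\infty$. $\blacksquare$

#### A.2.2 Part B

From now on, $\mathbb E$ means $\mathbb E_P$. In each of our families, $\beta\le\beta_i\le e^{-\theta_0-\theta_i}$, so

$$\theta_0+\theta_i\le\ell\qquad(i=1,\dots,k). \tag{4}$$

Suppose that the groups are mutually independent. Define $v_i\ge0$ by $1-e^{-v_i}=q_i(1-e^{-\theta_i})$, and let $v=\sum_iv_i$. Then

$$\beta_0=e^{-\theta_0-v},\qquad \beta_i=\beta_0e^{v_i-\theta_i}. \tag{5}$$

**Lemma A.3.** *Every profile in $\mathcal I_k(\beta)$ has $\mathbb EB\le\Psi_k+2\ell$.*

*Proof.* By (5), $\theta_0+v\le\ell$ and $\theta_i\le\ell-v+v_i$. For $\theta\ge0$ we have $\theta\le(1-e^{-\theta})(\theta+1)$. Hence

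$$q_i\theta_i\le(1-e^{-v_i})(\ell-v+v_i+1)\le(1-e^{-v_i})(\ell-v)+2v_i.$$

By concavity, $\sum_i(1-e^{-v_i})\le k(1-e^{-v/k})$. Summing gives $\mathbb EB\le\Psi_k+\theta_0+2v\le\Psi_k+2\ell$. $\blacksquare$

*Proof of Theorem 3.1.* **Upper bound.** By (4), $B\le k\ell$. Let $\mu=\mathbb EB$. The independent terms $\theta_ig_i$ lie in $[0,\ell]$ and have total variance at most $\ell\mu$. Bernstein's inequality gives

$$P\big(B>\mu+\sqrt{2\ell\mu x}+\ell x\big)\le e^{-x}=\epsilon/40.$$

Lemmas 3.1(a) and A.3 now give both upper bounds.

**Lower bound.** Let $v$ attain the maximum defining $\Psi_k$. Stationarity gives $\ell=v+k(e^{v/k}-1)\le v+e^v-1$, so $v\ge1/2$. Take independent groups with

$$q_i=q=1-e^{-v/k},\qquad\theta_i=\ell-v,\qquad\theta_0=0.$$

Then $\beta_i\ge e^{-(\ell-v)}(1-q)^{k-1}\ge\beta$ and $\beta_0\ge(1-q)^k\ge\beta$.

The number $N=\sum_ig_i$ is binomial, and $B\ge\Psi_k$ exactly when $N\ge kq$. Greenberg and Mohri (2014) prove that $P(N\ge kq)>1/4$ whenever $q>1/k$. If $q\le1/k$, this probability is $1-e^{-v}>1/4$. Lemma 3.1(b) gives $R\ge e^{\Psi_k}/2048$.

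**Uniformity.** If $k\le\sqrt\ell$, the choice $v=\ell^{3/4}$ shows that $\Psi_k\ge(1-o(1))k\ell$, which matches the first upper bound. If $k>\sqrt\ell$, monotonicity in $k$ gives $\Psi_k\ge(1-o(1))\ell^{3/2}$. Then $\ell=o(\Psi_k)$, and the second upper bound matches. $\blacksquare$

*Proof of Theorem 3.2.* Lemma 3.1(a) with $T=\infty$ and Lemma 3.1(c) reduce the claim to showing that the maximum of $\mathbb Ee^B$ over the family is $K$.

Put $\alpha=\beta_0/\beta$ and $f(z)=\ln(1+\alpha(e^z-1))$. On $[0,\infty)$, the function $f$ is concave, with $f(0)=0$, $f'(0)=\alpha$ and $f'\ge1$. By (5), $e^{\theta_i}\le\alpha e^{v_i}$, so

$$\mathbb Ee^{\theta_ig_i}=1+e^{\theta_i}(1-e^{-v_i})\le e^{f(v_i)}.$$

Consequently,

$$\ln\mathbb Ee^B\le\theta_0+\sum_if(v_i)\le\sum_if\Big(v_i+\frac{\theta_0}k\Big)\le kf\Big(\frac{\ln(1/\beta_0)}k\Big)=\ln K.$$

Equality holds for $\theta_0=0$, $v_i=\ln(1/\beta_0)/k$ and $\theta_i=v_i+\ln\alpha$. These values define a profile in the family, with $q_i=(1-e^{-v_i})/(1-e^{-\theta_i})\in(0,1)$.

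By concavity, $\ln K$ increases with $k$ to $\alpha\ln(1/\beta_0)$. The upper bound also holds when $\beta_0\in\{\beta,1\}$. The last claim follows because $\beta_0\ln(1/\beta_0)$ has maximum $1/e$, attained at $\beta_0=1/e$. $\blacksquare$

#### A.2.3 Part C

In Parts C and D, let $s=\lfloor t/2\rfloor$ and $u=s+1$. Thus $\gamma=\beta^{-1/u}$, $t-s=\lceil t/2\rceil$ and $u\le t\le2u$. We first record a standard moment bound.

**Lemma A.4.** *Let $s\ge1$, and let $Z$ be a sum of $2s$-wise independent variables in $[0,1]$. If $\Lambda\ge\max(\mathbb EZ,s)$, then $\mathbb E(Z-\mathbb EZ)^{2s}\le(3s\Lambda)^s$.*

*Proof.* The moment is unchanged if the summands are made mutually independent. In that case $\mathbb Ee^{\pm\xi(Z-\mathbb EZ)}\le e^{\Lambda\xi^2}$ for $0<\xi\le1$. Use $z^{2s}\le(2s/(e\xi))^{2s}e^{\xi|z|}$ with $\xi=\sqrt{s/\Lambda}$. The moment is at most $2(4s\Lambda/e)^s\le(3s\Lambda)^s$. $\blacksquare$

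Fix a profile in $\mathcal T_t(\beta)$. For integers $0\le j\le\ell$, define the $j$th *layer* of the burden by

$$Z_j=\sum_{i=1}^k\min\{(\theta_i-j)_+,1\}\,g_i.$$

By (4), $B=\theta_0+\sum_jZ_j$.

**Lemma A.5.** *For every layer, $\mathbb EZ_j\le\Lambda_j:=12u\gamma e^{-j/u}$.*

*Proof.* Put $\lambda=\mathbb EZ_j$. Since $j\le\ell$, we have $\Lambda_j\ge12u$, so we may assume $\lambda\ge12u$.

Multiply each inequality $\beta q_i\le\mathbb E[g_ie^{-B}]$ by the coefficient of $g_i$ in $Z_j$, and sum. This gives $\beta\lambda\le\mathbb E[Z_je^{-B}]$.

If $Z_j>0$, some $i$ has $g_i=1$ and $\theta_i>j$. Each earlier layer is then at least $1$, so $B\ge j+Z_j$. It follows that

$$\beta e^j\le\frac{\mathbb E[Z_je^{-Z_j}]}\lambda.$$

Lemma A.4 and Markov's inequality give $P(Z_j\le\lambda/2)\le(12u/\lambda)^s$. This also holds trivially when $s=0$. The function $ze^{-z}$ is at most $1$ and decreases for $z\ge1$. Hence

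$$\beta e^j\le\frac1\lambda\Big(\frac{12u}\lambda\Big)^s+\frac12e^{-\lambda/2}\le\frac1{12u}\Big(\frac{12u}\lambda\Big)^u+\frac12\Big(\frac{2u}\lambda\Big)^u\le\Big(\frac{12u}\lambda\Big)^u.$$

The middle step uses $e^{-z}\le1/z$ with $z=\lambda/(2u)$. Solving for $\lambda$ proves the lemma. $\blacksquare$

*Proof of the upper bound in Theorem 3.3.* We use $\ell=u\ln\gamma\le u\sqrt\gamma$, and $\sum_{j\ge0}e^{-j/a}\le2a$ for $a\ge1$. Lemma A.5 gives

$$\mu:=\mathbb EB\le\ell+24u^2\gamma\le M:=25u^2\gamma.$$

For $s\ge1$, Minkowski's inequality and Lemma A.4 give

$$\ell+\|B-\mu\|_{2s}\le\ell+\sum_j\sqrt{3s\Lambda_j}\le\ell+24u^2\sqrt\gamma\le\Sigma:=25u^2\sqrt\gamma. \tag{6}$$

Let $T\ge2M$, so that $B>T$ implies $B-\mu>T/2$.

*Case 1: $t=2s$.* Markov's inequality and (6) give $P(B>T)\le(2\Sigma/T)^{2s}$.

*Case 2: $t=2s+1$.* We claim that $\mathbb E[B(B-\mu)^{2s}]\le M\Sigma^{2s}$. For $s=0$ this says $\mu\le M$.

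For $s\ge1$, replace $P$ by the product law with the same marginals. This changes neither the moment in question nor the one in (6), since both have degree at most $t$. We have

$$\mathbb E[B(B-\mu)^{2s}]=\theta_0\,\mathbb E(B-\mu)^{2s}+\sum_i\theta_iq_i\,\mathbb E[(B-\mu)^{2s}\mid g_i=1].$$

Under a product law, conditioning on $g_i=1$ has the same effect as resetting $g_i$ to $1$. This changes $B$ by at most $\ell$. By (6), each moment on the right is at most $\Sigma^{2s}$, and the claim follows.

Since $B(B-\mu)^{2s}\ge0$, Markov's inequality gives $P(B>T)\le(M/T)(2\Sigma/T)^{2s}$.

In both cases,

$$P(B>T)\le\gamma^{t-s}\Big(\frac{50u^2}T\Big)^t\qquad\text{for }T\ge50u^2\gamma.$$

Take $T=50u^2\max\{\gamma,(40\gamma^{t-s}/\epsilon)^{1/t}\}$. Then $P(B>T)\le\epsilon/40$ and $T\le C\Phi$. Lemma 3.1(a) gives $\ln R\le T+C\le C\Phi$. $\blacksquare$

#### A.2.4 Part D

Write $N=\sum_ig_i$.

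**Lemma A.6.** *There is an absolute constant $c_1\in(0,1)$ with the following property. Let $\lambda\ge64u$ and $k\ge2\lambda$ be integers, and put $q=\lambda/k$. There is an exchangeable, $t$-wise independent law $P$ on $\{0,1\}^k$ with marginals $q$ such that*

$$P(N=1)\ge c_1^u\Big(\frac u\lambda\Big)^s,\qquad P(N=k)\ge c_1^u\Big(\frac u\lambda\Big)^s\Big(\frac q2\Big)^t.$$

*Moreover, the law of $N$ is pointwise at least half of $\mathrm{Bin}(k,q)$.*

*Proof.* For an exchangeable law, $\mathbb E\binom Nj=\binom kjP(g_1=\dots=g_j=1)$. It therefore suffices to construct a law for $N$ that satisfies the stated bounds and has the same moments as $\mathrm{Bin}(k,q)$ up to order $t$.

*Nodes.* Let $p=\lceil\sqrt{\lambda/u}\,\rceil$. For $0\le a<p$ and $-s\le j\le s$, put $x_{a,j}=\lambda+a+jp$. These integers are distinct, and

$$|x_{a,j}-\lambda|<up\le2\sqrt{\lambda u}\le\lambda/4.$$

In particular, $x_{a,j}-1\in[\lambda/2,3\lambda/2]$ and $k-x_{a,j}\in[k/4,k]$.

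For $0<x<k$, the entropy bound on binomial coefficients (MacWilliams and Sloane, 1977, Chapter 10, Lemma 7) gives

$$\mathrm{Bin}(k,q)(x)\ge\frac{e^{-k\,\mathrm{KL}(x/k\,\|\,q)}}{\sqrt{8x(1-x/k)}}.$$

At a node, bounding KL by the $\chi^2$ divergence gives $k\,\mathrm{KL}(x/k\|q)\le(x-\lambda)^2/(\lambda(1-q))\le8u$. Every node thus has binomial mass at least

$$b=e^{-8u}/\sqrt{10\lambda}.$$

*Perturbations that preserve moments.* For each $a$, let $F_{a,j}$ be the Lagrange basis polynomials for the $2s+1$ nodes $x_{a,j}$. The signed measure

$$\nu_{a,z}=\delta_z-\sum_jF_{a,j}(z)\,\delta_{x_{a,j}}$$

annihilates all polynomials of degree at most $2s$. Set $\nu_a=\nu_{a,1}+\kappa_a\nu_{a,k}$, where

$$\kappa_a=q^t\quad(t\text{ even}),\qquad\kappa_a=\prod_{j=-s}^s\frac{x_{a,j}-1}{k-x_{a,j}}\quad(t\text{ odd}).$$

For odd $t$, this choice makes $\nu_a$ annihilate the polynomial $\prod_j(z-x_{a,j})$, which has degree $t$. In both cases, therefore, $\nu_a$ annihilates all polynomials of degree at most $t$.

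Each ratio in the product lies in $[q/2,6q]$, and $q\le1/2$. Hence, in both cases,

$$(q/2)^t\le\kappa_a\le3(6q)^{2s}.$$

*Size of the perturbations.* Using $s!\ge(u/e)^s$, the denominator of $F_{a,j}$ has absolute value

$$p^{2s}(s+j)!\,(s-j)!\ \ge\ p^{2s}(s!)^2\ \ge\ (pu/e)^{2s}\ \ge\ (\lambda u/e^2)^s.$$

Its numerator has absolute value at most $(3\lambda/2)^{2s}$ at $z=1$, and at most $k^{2s}$ at $z=k$. Therefore

$$|\nu_a(\{x_{a,j}\})|\le|F_{a,j}(1)|+\kappa_a|F_{a,j}(k)|\le J:=4(36e^2\lambda/u)^s.$$

*The law.* Give $N$ the law

$$\mathrm{Bin}(k,q)+\frac b{2J}\sum_{a=0}^{p-1}\nu_a.$$

It has total mass one and the required moments. Only nodes lose mass. Each node belongs to one value of $a$, so it loses at most half of its binomial mass. The mass added at $1$ is

$$\frac{pb}{2J}\ge\frac{e^{-8u}}{8\sqrt{10u}\,(36e^2)^s}\Big(\frac u\lambda\Big)^s\ge c_1^u\Big(\frac u\lambda\Big)^s$$

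for a suitable absolute $c_1$. The mass added at $k$ is at least $(q/2)^t$ times as large. $\blacksquare$

*Proof of the lower bound in Theorem 3.3.* Put $c_2=c_1/(2e)$ and $\lambda=\lfloor c_2u\gamma\rfloor$. If $\gamma\ge64/c_2$, then $\lambda\ge64u$ and $\lambda\ge c_2u\gamma/2$.

For any $k\ge2\lambda$, take $P$ from Lemma A.6. Set $\theta_0=0$ and $\theta_i=u$, so that $B=uN$. By exchangeability, the people who belong to exactly one group already give

$$\beta_i\ge\frac{e^{-u}P(N=1)}{kq}\ge\frac1u\Big(\frac{c_1u}{e\lambda}\Big)^u\ge\Big(\frac{c_2u}\lambda\Big)^u\ge\gamma^{-u}=\beta.$$

Likewise $\beta_0\ge e^{-u}P(N=1)\ge\beta$. The profile thus belongs to $\mathcal T_t(\beta)$ for every $k\ge2\lambda$. To choose $k$, define

$$k_*=\frac{c_1\lambda}{16}(\gamma^s\epsilon)^{-1/t}.$$

*Case 1: $k_*<2\lambda$.* Take $k=2\lambda$. The law of $N$ is at least half of $\mathrm{Bin}(2\lambda,1/2)$, so $P(N\ge\lambda)\ge1/4\ge8\epsilon$.

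*Case 2: $k_*\ge2\lambda$.* Take $k=\lfloor k_*\rfloor$. Since $u/\lambda\ge1/\gamma$ and $u\le t$,

$$P(N=k)\ge\gamma^{-s}\Big(\frac{c_1\lambda}{2k}\Big)^t\ge8^t\epsilon\ge8\epsilon.$$

In both cases $k=O(\Phi)$, and $P(B\ge T)\ge8\epsilon$ for

$$T=u\max\{\lambda,k_*/2\}\ge c\Phi.$$

Lemma 3.1(b) gives $\ln R\ge c\Phi-\ln(64/\epsilon)$. Finally,

$$\ln(64/\epsilon)\le6t\epsilon^{-1/t}\le6\Phi/\sqrt\gamma.$$

This is at most $c\Phi/2$ once $\gamma$ exceeds a sufficiently large absolute constant $\gamma_0$. $\blacksquare$

*Proof of Corollary 3.1.* We may assume $\gamma_0\ge e$. Note that $t^2\gamma\le\Phi\le2t^2\gamma/\epsilon$.

If $\gamma\ge\gamma_0$, then $u_*=u$, and Theorem 3.3 gives the formula.

Otherwise $u_*\asymp\ell$, and the claimed order is $\ell^2$. The lower bound follows from Theorem 3.1, because $\mathcal I_k(\beta)\subseteq\mathcal T_t(\beta)$ for every $k$. The upper bound follows from Theorem 3.3 at order $t'=\min\{t,\lceil\ell\rceil\}\asymp\ell$, because $\mathcal T_t(\beta)\subseteq\mathcal T_{t'}(\beta)$.

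For the last claim, put $z=\ell/u_*\ge1$. Then $u_*^2\beta^{-1/u_*}=\ell^2e^z/z^2$, which is $O(\ell^2)$ exactly when $z$ is bounded. $\blacksquare$
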